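# Exact SDP reformulations of adjustable robust linear programs under separable quadratic decision rules over polytopes whose edges change at most two coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong, Jeyakumar, Li and Woolnough proved that adjustable robust linear programs with fixed recourse and separable quadratic decision rules have exact semi-definite program (SDP) reformulations when the uncertainty set is a box. Boxes are the polytopes whose edges change one coordinate. We prove exactness for every polytope whose edges change at most two coordinates, and for finite unions of such polytopes. This covers any number of nested weighted budgets, all bounded generalized polymatroids and all bisubmodular polytopes. For one polytope in $\mathbb R^q$ with $m$ facets, the SDP has size $(q+m+1)^{O(q)}$ per robust constraint, and sizes add over Cartesian factors. The number two is best possible: for each pattern of three or more non-zero entries, some polytope with only that edge pattern gives a program with no exact SDP reformulation. We also show that polynomial size cannot be achieved on the whole class.

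**Keywords** Adjustable robust linear optimization · Semi-definite programs · Sum of squares representations · Quadratic decision rules · Polymatroids

**Mathematics Subject Classification** 90C17 · 90C20 · 90C22 · 52B40

## 1 Introduction

In many planning problems some decisions must be fixed at once, while others can wait until part of the data has been observed. Adjustable robust optimization [2,3] treats the later decisions as functions of the uncertain parameters and requires feasibility throughout an uncertainty set. These functions are usually restricted to a finite-dimensional family of decision rules. A basic question is which rules and uncertainty sets lead to an exact conic program.

For quadratic decision rules (QDRs), Woolnough, Jeyakumar and Li [20] obtained exact reformulations over an ellipsoid. Chuong, Jeyakumar, Li and Woolnough [7, Theorem 3.1] obtained an exact SDP for separable QDRs over a box. Their proof splits each robust constraint into univariate ones, so it requires the parameters to vary independently. Many uncertainty sets instead couple the parameters through budgets [4]. On general polytopes, QDRs lead to copositive programs and their semi-definite approximations [21].

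The closest exact results come from non-convex quadratic programming. Anstreicher and Burer [1] treat arbitrary quadratics on polytopes of dimension at most three. Dey and Khajavirad [8] and Khajavirad [13] treat certain sparse quadratics on boxes. For separable quadratics on the standard simplex, Dey and Kocuk [9] conjectured that the doubly non-negative relaxation is exact, and Blekherman, Dey, Dunbar and Kocuk [5] proved this.

The box and the standard simplex both have the property that adjacent vertices differ in at most two coordinates. Polytopes with this property are called *polybasic* [11]. They may have exponentially many coupling constraints. Our contributions are the following.

(i) We show that the separable quadratics that are non-negative on a polybasic polytope form a semi-definite representable cone. The representation is an explicit recursion over faces, built from sum-of-squares (SOS) certificates of degree two. The main step allows a point to leave the polytope at a piecewise linear price. The exchange property of base polytopes lets us lower this price until either the problem passes to the facets or the S-lemma applies.

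(ii) We deduce exact SDP reformulations for fixed-recourse programs with separable QDRs over finite unions of polybasic polytopes. The size is polynomial for products of polybasic polytopes of bounded dimension, which recovers [7, Theorem 3.1]. In general our size bound is exponential. For the simplex, the formulation in [5] is smaller.

(iii) We prove two limits. Every edge pattern with at least three non-zero entries occurs in a counterexample to exactness. Also, some polybasic polytopes in $\mathbb R^q$ with at most $2q+1$ facets require size $2^{\Omega(q^{1/13})}$.

Section 2 proves the representation theorem and Section 3 derives the reformulation. Section 4 establishes the two limits. Section 5 applies the result to inventory-production management, and Section 6 concludes.

## 2 SOS representations over polybasic polytopes

We study the uncertain linear program

$$\inf_{x,\,y(\cdot)}\{c^Tx+\varphi^Ty(z)\mid A(z)x+By(z)\le d(z)\}.\tag{U}$$

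Here $x\in\mathbb R^n$ is chosen first, and $y(z)\in\mathbb R^s$ depends on a parameter $z\in\mathcal U\subset\mathbb R^q$. The maps $A:\mathbb R^q\to\mathbb R^{p\times n}$ and $d:\mathbb R^q\to\mathbb R^p$ are affine, and the recourse matrix $B$ is fixed. Under a separable QDR, each robust constraint says that a separable quadratic is non-negative on $\mathcal U$. This section describes all such quadratics.

Let $N$ be a finite index set and let $e_j$, $j\in N$, be the unit vectors of $\mathbb R^N$. All polytopes are non-empty. We identify the separable quadratic

$$f(z)=\alpha+\sum_{j\in N}f_j(z_j),\qquad f_j(t)=u_jt+w_jt^2,$$

with its coefficients $(\alpha,u,w)$. For $Z\subset\mathbb R^N$, put

$$C(Z):=\{f\mid f(z)\ge0\ \text{ for all } z\in Z\}.$$

A *semi-definite representation* of a set expresses it as a projection of the solution set of finitely many linear equations and linear matrix inequalities. Its *size* is the sum of the orders of the matrix inequalities, a scalar inequality having order one. Sizes add under intersections and Minkowski sums, and do not increase under affine images or preimages.

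A polytope is *polybasic* if each edge has a direction vector with at most two non-zero entries. It is a *base polytope* if each edge is parallel to some $e_j-e_k$. Both properties pass to faces. The sum of the coordinates is constant on a base polytope, and we call the polytope *connected* if its dimension is $|N|-1$.

Base polytopes are exactly the bounded base polyhedra of submodular functions [10]. We use their exchange property [15, Sect. 4.8]:

> **(EX)** If $v,v'$ belong to a base polytope $Z$ and $v_j>v'_j$, then there are an index $k$ with $v_k<v'_k$ and an $\varepsilon>0$ such that $v-\varepsilon(e_j-e_k)\in Z$ and $v'+\varepsilon(e_j-e_k)\in Z$.

**Theorem 2.1 (Semi-definite representation).** *Let $Z\subset\mathbb R^q$ be a polybasic polytope with $m$ facets. There is a system $\mathcal L_Z(\alpha,u,w;X)$ of linear equations and linear matrix inequalities, depending only on $Z$ and of size $(q+m+1)^{O(q)}$, such that the following are equivalent for every $(\alpha,u,w)$:*

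(a) *$\alpha+\sum_{j=1}^q(u_jz_j+w_jz_j^2)\ge0$ for all $z\in Z$.*

(b) *The system $\mathcal L_Z(\alpha,u,w;X)$ has a solution $X$.*

The proof uses four lemmas. The first is a form of the structure theory in [11], and we include its short proof.

**Lemma 2.2 (Factorization).** *Every polybasic polytope $Z\subset\mathbb R^N$ is a product of polybasic polytopes $Z_l\subset\mathbb R^{N_l}$, where the sets $N_l$ partition $N$. Each factor is full-dimensional, or becomes a connected base polytope when its coordinates are multiplied by suitable non-zero constants. If $Z$ is a base polytope, each factor is itself a connected base polytope.*

*Proof.* Join $j$ and $k$ if some edge direction of $Z$ has support $\{j,k\}$. Let the $N_l$ be the components of this graph and let $Z_l$ be the corresponding projections of $Z$.

A vertex maximizes a linear function exactly when no edge leaving it increases that function. Each edge direction is supported in one $N_l$. Hence a vertex that maximizes a linear function also maximizes its part on each $N_l$. Thus $Z$ and $\prod_lZ_l$ have the same support function, and so they coincide. Each factor is a translate of a face of $Z$, hence polybasic.

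Suppose that $\omega\in\mathbb R^{N_l}\setminus\{0\}$ is orthogonal to all edges of $Z_l$. If $j$ and $k$ are joined, then $\omega_j=0$ exactly when $\omega_k=0$. So $\omega$ has no zero entry. Since this holds for every such $\omega$, they are all proportional, and $\dim Z_l=|N_l|-1$. In the coordinates $\omega_jz_j$, each edge direction has at most two non-zero entries and sums to zero. It is therefore parallel to some $e_j-e_k$. For a base polytope we may take $\omega=(1,\dots,1)$. □

Write a non-empty polyhedron as $\Pi=\{y\in\operatorname{aff}\Pi\mid \ell_1(y)\ge0,\dots,\ell_r(y)\ge0\}$ with affine $\ell_i$, and set $\ell_0:=1$. Let $R(\Pi)$ be the cone of quadratics that agree on $\operatorname{aff}\Pi$ with an expression

$$\sigma+\sum_{0\le i\le k\le r}\mu_{ik}\,\ell_i\ell_k,\qquad \mu_{ik}\ge0,$$

where $\sigma$ is a sum of squares of affine functions. Its members are non-negative on $\Pi$. Using a Gram matrix for $\sigma$ gives a semi-definite representation of $R(\Pi)$ of size at most $\dim\Pi+1+(r+1)^2$.

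Part (ii) of the next lemma follows from the S-lemma. For coordinate hyperplanes of an orthant, compare [17, Lemma 3.1].

**Lemma 2.3 (SOS certificates).** *Let the quadratic $g$ be non-negative on $\Pi$. Then $g\in R(\Pi)$ if* (i) *$g$ is convex, or* (ii) *$g$ is also non-negative on an affine hyperplane of $\operatorname{aff}\Pi$.*

*Proof.* Choose coordinates on $\operatorname{aff}\Pi$, so that $\Pi$ has non-empty interior.

(i) By the Frank–Wolfe theorem, $g$ has a minimizer $\bar y$ on $\Pi$. The optimality conditions give $\mu_i\ge0$ such that $g-g(\bar y)-\sum_i\mu_i\ell_i$ is non-negative everywhere. This quadratic is a sum of squares, and $g(\bar y)\ge0$.

(ii) Let $G$ be the quadratic form obtained by homogenizing $g$. Let $\widehat\Pi$ be the closed cone generated by $\{1\}\times\Pi$. It is defined by the homogenizations of $\ell_0,\dots,\ell_r$, and $G\ge0$ on it.

The form $G$ is non-negative on a linear hyperplane, so it has at most one negative eigenvalue. If it has none, we are done. Otherwise $\{G<0\}=\Omega\cup(-\Omega)$ for an open convex cone $\Omega$. Separating $\widehat\Pi$ from these two cones gives non-zero linear forms $L,L'$, non-negative on $\widehat\Pi$, with $L<0$ on $\Omega$ and $L'<0$ on $-\Omega$.

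Thus $LL'<0$ wherever $G<0$, while $LL'>0$ in the interior of $\widehat\Pi$. The S-lemma [16] gives $\theta\ge0$ such that $G-\theta LL'$ is positive semi-definite. By Farkas' lemma, $L$ and $L'$ are non-negative combinations of the homogenized $\ell_i$. Dehomogenizing gives $g\in R(\Pi)$. □

We now introduce the larger cone on which the induction runs. Let $Z\subset\mathbb R^N$ be a base polytope, fix $o\in N$, and put $V:=N\setminus\{o\}$. For $a,b\in\mathbb R^V$ with $a\le b$, define

$$\psi_j(t):=\max\{a_jt,b_jt\},\qquad E(v,z):=f(v_o,z)+\sum_{j\in V}\psi_j(v_j-z_j).$$

Here $v\in\mathbb R^N$, $z\in\mathbb R^V$, and $(v_o,z)$ is the point with coordinate $v_o$ at $o$ and coordinates $z$ on $V$. Set

$$D_o(Z):=\{(f,a,b)\mid a\le b,\ \ w_j\ge0\ (j\in V),\ \ E\ge0\text{ on }Z\times\mathbb R^V\}.$$

For $a\le b$, the value $\psi_j(t)$ is $b_jt$ when $t\ge0$ and $a_jt$ when $t\le0$. So $E(v,z)$ is linear in $(f,a,b)$, and $D_o(Z)$ is a convex cone. Widening the intervals $[a_j,b_j]$ preserves membership.

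The next lemma narrows these intervals. Its first step is a standard monotonicity argument for separable convex resource allocation. The idea of bracketing all solutions by those for the two extreme budgets appears, for nested constraints, in [19].

**Lemma 2.4 (Narrowing the intervals).** *Let $(f,a,b)\in D_o(Z)$. There are $a',b'$ with $a\le a'\le b'\le b$ such that:*

(i) *$(f,a',b')\in D_o(Z)$;*

(ii) *for each $\lambda\in\bigcap_{j\in V}[a'_j,b'_j]$ there is $\hat v\in Z$ with*

$$f(\hat v_o,z)-\lambda\sum_{j\in V}(z_j-\hat v_j)\ge0\qquad\text{for all }z\in\mathbb R^V.\tag{2.1}$$

*Proof.* For $j\in V$, let $h_j(t):=\inf_{r\in\mathbb R}\{f_j(r)+\psi_j(t-r)\}$. This is finite because $E\ge0$. If $w_j=0$, finiteness forces $u_j\in[a_j,b_j]$, and then $h_j=f_j$. If $w_j>0$, then $h_j'(t)$ is the projection of $f_j'(t)$ onto $[a_j,b_j]$. In both cases $h_j$ is convex and differentiable, $a_j\le h_j'\le b_j$, and

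$$f_j(r)\ge h_j(r)\ge h_j(t)+h_j'(t)(r-t)\qquad(r,t\in\mathbb R).\tag{2.2}$$

Minimizing $E$ over $z$ gives

$$H(v):=\alpha+f_o(v_o)+\sum_{j\in V}h_j(v_j)\ge0\qquad(v\in Z).\tag{2.3}$$

Let $[\rho_-,\rho_+]$ be the range of $v_o$ on $Z$. For each $\rho$ in this range, choose a minimizer $v^\rho$ of $\sum_{j\in V}h_j(v_j)$ on $Z\cap\{v_o=\rho\}$, and put $\gamma_j^\rho:=h_j'(v_j^\rho)$.

*Step 1: if $\rho\ge\rho'$, then $\gamma^\rho\le\gamma^{\rho'}$.* Suppose that $\gamma_j^\rho>\gamma_j^{\rho'}$. Then $v_j^\rho>v_j^{\rho'}$, and (EX) gives an index $k$ with $v_k^\rho<v_k^{\rho'}$. We have $k\ne o$ because $\rho\ge\rho'$. Both exchanges therefore keep the coordinate $o$ fixed, and optimality gives

$$\gamma_k^\rho\ge\gamma_j^\rho>\gamma_j^{\rho'}\ge\gamma_k^{\rho'}.$$

This contradicts $v_k^\rho<v_k^{\rho'}$, since $h_k'$ is non-decreasing.

Set $a':=\gamma^{\rho_+}$ and $b':=\gamma^{\rho_-}$. Then $a\le a'\le\gamma^\rho\le b'\le b$ for every $\rho$.

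*Step 2: proof of* (i). Let $E'$ be the function $E$ formed with $a',b'$. Take $v\in Z$ and $z\in\mathbb R^V$, and put $\rho:=v_o$. Using $a'\le\gamma^\rho\le b'$ and then (2.2), we get

$$E'(v,z)\ge f(v_o,z)+\sum_{j\in V}\gamma_j^\rho(v_j-z_j)\ge H(v^\rho)+\sum_{j\in V}\gamma_j^\rho(v_j-v_j^\rho).$$

The first term on the right is non-negative by (2.3), and the second by optimality of $v^\rho$.

*Step 3: proof of* (ii). Let $\hat v$ minimize $\sum_{j\in V}(h_j(v_j)-\lambda v_j)$ over $Z$. We claim that $h_j'(\hat v_j)=\lambda$ for all $j\in V$.

Suppose that $h_j'(\hat v_j)>\lambda\ge a_j'$. Then $\hat v_j>v_j^{\rho_+}$. By (EX) there is $k$ with $\hat v_k<v_k^{\rho_+}$ such that $e_k-e_j$ is a feasible direction at $\hat v$. Either $k=o$, or $h_k'(\hat v_k)\le a_k'\le\lambda$. In both cases the directional derivative is negative, a contradiction.

Suppose that $h_j'(\hat v_j)<\lambda\le b_j'$. Then $v_j^{\rho_-}>\hat v_j$. By (EX) there is $k$ with $v_k^{\rho_-}<\hat v_k$ such that $e_j-e_k$ is a feasible direction at $\hat v$. Either $k=o$, or $h_k'(\hat v_k)\ge b_k'\ge\lambda$. Again the directional derivative is negative.

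This proves the claim. By (2.2), the left side of (2.1) is at least $H(\hat v)\ge0$. □

Now let $Z$ be a connected base polytope with $|N|\ge2$. Put $D^\partial:=\bigcap_FD_o(F)$, where $F$ runs over the facets of $Z$. For $j\in V$ and $\lambda\in\mathbb R$, define

$$G_{j,\lambda}(v,t):=f(v+te_j)-\lambda t.$$

The coefficients of this quadratic are linear in $(f,\lambda)$. For distinct $j,k\in V$, let

$$I_{jk}:=\{(f,a,b)\in D^\partial\mid a_j\ge b_k\}.$$

For all $j,k\in V$, let $J_{jk}$ be the cone of those $(f,a,b)\in D^\partial$ that satisfy

$$a_i\le a_j\le b_k\le b_i\ \ (i\in V),\qquad G_{j,a_j}\in R(Z\times\mathbb R_+),\qquad G_{k,b_k}\in R(Z\times\mathbb R_-).$$

**Lemma 2.5 (Reduction to facets).** *For such $Z$,*

$$D_o(Z)=\Big\{(f,a,b)\ \Big|\ \exists\,a'\ge a,\ b'\le b:\ (f,a',b')\in\sum_{j\ne k}I_{jk}+\sum_{j,k}J_{jk}\Big\}.\tag{2.4}$$

*Proof.* [⊇] It suffices to show that each $I_{jk}$ and $J_{jk}$ lies in $D_o(Z)$. Fix $v\in Z$ and $z\in\mathbb R^V$. Since $Z$ is connected, every vector with coordinate sum zero is parallel to $\operatorname{aff}Z$.

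*Case 1: $(f,a,b)\in I_{jk}$.* Replacing $v$ by $v+\varepsilon(e_k-e_j)$, with $\varepsilon\ge0$, increases $E(v,z)$ by at most $\varepsilon(b_k-a_j)\le0$. This ray meets a facet of $Z$, where $E\ge0$. Hence $E(v,z)\ge0$.

*Case 2: $(f,a,b)\in J_{jk}$.* Let $t:=\sum_{i\in V}(z_i-v_i)$. Put $(l,\lambda):=(j,a_j)$ if $t\ge0$, and $(l,\lambda):=(k,b_k)$ otherwise. The point $v^*:=(v_o,z-te_l)$ lies in $\operatorname{aff}Z$. Since $\lambda$ belongs to every interval $[a_i,b_i]$,

$$E(v,z)\ge f(v_o,z)-\lambda t=E(v^*,z)=G_{l,\lambda}(v^*,t).$$

If $v^*\in Z$, the last expression is non-negative by the definition of $J_{jk}$. Otherwise the segment from $v$ to $v^*$ meets a facet at a point $v'$. The coordinate $o$ is constant on this segment, so $E(\cdot,z)$ is convex there. Therefore

$$0\le E(v',z)\le\max\{E(v,z),E(v^*,z)\}=E(v,z).$$

[⊆] Let $(f,a,b)\in D_o(Z)$ and take $a',b'$ from Lemma 2.4. Then $(f,a',b')\in D_o(Z)\subseteq D^\partial$. Choose $j$ maximizing $a_j'$ and $k$ minimizing $b_k'$. If $a_j'>b_k'$, then $j\ne k$ and $(f,a',b')\in I_{jk}$.

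Otherwise $\lambda:=a_j'$ lies in every interval $[a_i',b_i']$. For $v\in Z$ and $t\ge0$ we have

$$G_{j,\lambda}(v,t)=E'(v,v_V+te_j)\ge0,$$

where $v_V$ is the restriction of $v$ to $V$. Take $\hat v$ from Lemma 2.4(ii), and consider

$$\{(v,t)\in\operatorname{aff}Z\times\mathbb R\mid v_o=\hat v_o\}.$$

This is a hyperplane of $\operatorname{aff}Z\times\mathbb R$, because $v_o$ is not constant on $Z$. On it, the point $z=v_V+te_j$ satisfies $\sum_{i\in V}(z_i-\hat v_i)=t$. So $G_{j,\lambda}\ge0$ on the hyperplane by (2.1), and Lemma 2.3(ii) gives $G_{j,a_j'}\in R(Z\times\mathbb R_+)$.

The same argument with $k$, $\lambda=b_k'$ and $t\le0$ gives $G_{k,b_k'}\in R(Z\times\mathbb R_-)$. Hence $(f,a',b')\in J_{jk}$. □

*Proof of Theorem 2.1.* We construct the representations by induction on the dimension, first for $D_o$ and then for $C$.

*Step 1: the cones $D_o(Z)$ for base polytopes.* If $N=\{o\}$, then $Z$ is a point and $D_o(Z)$ is a half-space. If $Z$ is connected and $|N|\ge2$, use (2.4).

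Otherwise, Lemma 2.2 gives $Z=Z_0\times Z'$, where $Z_0$ is the connected factor containing the coordinate $o$ and $Z'\subset\mathbb R^{N'}$. The function $E$ splits accordingly. Hence $(f,a,b)\in D_o(Z)$ exactly when we can write $\alpha=\alpha_0+\alpha'$ so that:

- the data on $Z_0$, with constant term $\alpha_0$, belong to $D_o(Z_0)$;
- $a_j\le b_j$ and $w_j\ge0$ for $j\in N'$;
- the following quadratic in $(v,\xi,\eta)$ is non-negative on $\Pi':=Z'\times\mathbb R^{N'}_+\times\mathbb R^{N'}_+$:

$$\alpha'+\sum_{j\in N'}\big(f_j(v_j+\xi_j-\eta_j)-a_j\xi_j+b_j\eta_j\big).\tag{2.5}$$

Here we used $\psi_j(t)=\min\{b_j\eta-a_j\xi\mid\eta-\xi=t,\ \xi,\eta\ge0\}$. The quadratic (2.5) is convex, so by Lemma 2.3(i) the last condition is equivalent to membership in $R(\Pi')$.

*Step 2: the cones $C(Z)$ for polybasic polytopes.* Splitting the constant term, as in [7], gives

$$C\Big(\prod_lZ_l\Big)=\sum_lC(Z_l).\tag{2.6}$$

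Rescaling coordinates transforms $C(Z)$ linearly, and for a point $C(Z)$ is a half-space. By Lemma 2.2, two cases remain. In both, let $C^\partial$ be the intersection of the cones $C(F)$ over the facets $F$ of $Z$. If $f\in C^\partial$ is concave along a non-zero direction parallel to $\operatorname{aff}Z$, then $f\in C(Z)$, because the chords of $Z$ in that direction end on facets.

If $Z$ is full-dimensional, then

$$C(Z)=\{f\mid f\in R(Z)\}+\sum_{j\in N}\{f\in C^\partial\mid w_j\le0\}.\tag{2.7}$$

Indeed, each summand lies in $C(Z)$. Conversely, a member of $C(Z)$ either has some $w_j\le0$ or is convex, and in the latter case Lemma 2.3(i) applies.

If $Z$ is a connected base polytope with $|N|\ge2$, then

$$C(Z)=\sum_{j\ne k}\{f\in C^\partial\mid w_j+w_k\le0\}+\sum_{o\in N}\{f\mid\exists\,a,b:\ (f,a,b)\in D_o(Z)\}.\tag{2.8}$$

Summands of the first kind lie in $C(Z)$ by concavity along $e_j-e_k$. Those of the second kind do so because $E(v,v_V)=f(v)$.

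Conversely, let $f\in C(Z)$. If two of the $w_j$ are negative, then $f$ lies in a summand of the first kind. Otherwise choose $o$ with $w_j\ge0$ for all $j\ne o$, and choose $[a_j,b_j]$ containing $f_j'(v_j)$ for all $v\in Z$. For $v\in Z$, convexity gives

$$f_j(z_j)+\psi_j(v_j-z_j)\ge f_j(z_j)+f_j'(v_j)(v_j-z_j)\ge f_j(v_j).$$

So $E(v,z)\ge f(v)\ge0$, that is, $(f,a,b)\in D_o(Z)$.

*Step 3: the size.* Up to scaling, every polytope in the recursion is a factor of a face of the original polytope. It therefore has at most $q$ coordinates and at most $m$ facets. Let $S(r)$ bound the sizes of the representations of $C$ and $D_o$ for those of dimension at most $r$. Passing from dimension $r$ to dimension $r-1$ through (2.4)–(2.8) uses polynomially many copies of lower-dimensional cones and further constraints of polynomial size. Thus $S(0)\le(q+m+1)^{O(1)}$ and

$$S(r)\le(q+m+1)^{O(1)}\big(S(r-1)+1\big).$$

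Since $r\le q$, the stated bound follows. □

## 3 Separable QDRs and polybasic uncertainties

Let $\mathcal U=Z^1\cup\dots\cup Z^M\subset\mathbb R^q$, where $Z^l$ is a polybasic polytope with $m_l$ facets. We restrict the adjustable decision to the form

$$y(z)=y_0+Pz+\big(z^TQ_1z,\dots,z^TQ_sz\big)^T,\qquad Q_1,\dots,Q_s\text{ diagonal},\tag{3.1}$$

and write $\chi:=(x,y_0,P,Q_1,\dots,Q_s)$. The robust counterpart of (U) is

$$\inf_\chi\Big\{c^Tx+\max_{z\in\mathcal U}\varphi^Ty(z)\ \Big|\ A(z)x+By(z)\le d(z)\ \ \forall z\in\mathcal U\Big\}.\tag{P}$$

For $\tau\in\mathbb R$, define

$$g_0(z):=\tau-\varphi^Ty(z),\qquad g_i(z):=\big(d(z)-A(z)x-By(z)\big)_i,\quad i=1,\dots,p.$$

Each $g_i$ is a separable quadratic whose coefficients are affine in $(\chi,\tau)$. The following problem is therefore a semi-definite program:

$$\inf_{\chi,\,\tau,\,X^{i,l}}\big\{c^Tx+\tau\ \big|\ \mathcal L_{Z^l}(g_i;X^{i,l}),\ \ i=0,\dots,p,\ \ l=1,\dots,M\big\}.\tag{SDP}$$

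**Theorem 3.1 (Exact SDP reformulation).** *Suppose that the recourse is fixed, the rule has the form* (3.1)*, and $\mathcal U$ is a finite union of polybasic polytopes as above. Then*

$$\inf(\mathrm P)=\inf(\mathrm{SDP}).$$

*A point $\chi$ is feasible (respectively, optimal) for* (P) *if and only if it extends to a feasible (respectively, optimal) point of* (SDP)*. The size of* (SDP) *is at most $(p+1)\sum_l(q+m_l+1)^{O(q)}$.*

*Proof.* The conditions $g_0,\dots,g_p\in C(\mathcal U)$ say that $\chi$ is feasible for (P) and that $\tau\ge\max_{z\in\mathcal U}\varphi^Ty(z)$. We have $C(\mathcal U)=\bigcap_lC(Z^l)$. By Theorem 2.1, these conditions hold exactly when $(\chi,\tau)$ extends to a feasible point of (SDP). For each feasible $\chi$, the least admissible $\tau$ makes the two objective values equal. This proves the assertions on values and solutions. The size bound comes from Theorem 2.1. □

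**Remark 3.2.** Suppose that $\mathcal U$ is a product of polybasic polytopes, the $l$th having $q_l$ coordinates and $m_l$ facets. By (2.6), size $(p+1)\sum_l(q_l+m_l+1)^{O(q_l)}$ suffices. This is polynomial when the $q_l$ are bounded. For a box it is $O((p+1)q)$, as in [7].

A family of subsets of $\{1,\dots,q\}$ is *laminar* if any two members are disjoint or nested.

**Corollary 3.3 (Nested budgets and polymatroids).** *Problem* (P) *has an exact SDP reformulation, in the sense of Theorem 3.1, for each of the following non-empty sets $\mathcal U$:*

(a) *a box cut by constraints $\underline\Gamma_S\le\sum_{j\in S}\omega_jz_j\le\overline\Gamma_S$, where $S$ runs over a laminar family and all $\omega_j\ne0$;*

(b) *the same sets with $|z_j|$ in place of $z_j$ in these constraints;*

(c) *a bounded generalized polymatroid or bisubmodular polyhedron, and in particular the convex hull of all coordinate permutations of a vector.*

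*The size is $(p+1)(q+1)^{O(q)}$ in cases* (a) *and* (b)*, and $(p+1)2^{O(q^2)}$ in case* (c)*.*

*Proof.* (a) The constraints that are tight along an edge, including the bounds, are indexed by a laminar family. Subtract from the equation of each member those of its maximal proper submembers. This gives an equivalent system whose equations have disjoint supports. The kernel of such a system is spanned by vectors with at most two non-zero entries, so $\mathcal U$ is polybasic. A laminar family has at most $2q$ members, so $m=O(q)$.

(b) The intersection of $\mathcal U$ with each of the $2^q$ orthants is empty or of type (a).

(c) These polytopes have edge directions of the forms $e_j$ and $e_j\pm e_k$, and facet normals in $\{0,\pm1\}^q$; see [10,11]. □

**Example 3.4 (The gain from quadratic terms).** On a box $\prod_j[\beta_j,\gamma_j]$, separable QDRs have the same optimal worst-case value as affine rules. Indeed, replacing $z_j^2$ by $(\beta_j+\gamma_j)z_j-\beta_j\gamma_j$ leaves the rule unchanged at the vertices and makes all constraints affine in $z$. See [18] for a related fact about piecewise affine rules.

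With coupled parameters the quadratic terms can matter. Partition the coordinates into groups $S_1,\dots,S_r$, let $1\le\Gamma\le r$, and take

$$\mathcal U=\Big\{z\ \Big|\ \sum_{j\in S_l}|z_j|\le1\ \ (l=1,\dots,r),\quad\sum_{j=1}^q|z_j|\le\Gamma\Big\}.$$

Consider minimizing $\max_{z\in\mathcal U}\sum_jy_j(z)$ subject to $y_j(z)\ge\pm z_j$. Since $\pm e_j\in\mathcal U$, every feasible affine rule has $y_j(0)\ge1$, and so costs at least $q$. The separable QDR

$$y_j(z)=\tfrac12\big(\theta+z_j^2/\theta\big),\qquad\theta=\sqrt{\Gamma/q},$$

is feasible. It costs at most $\sqrt{q\Gamma}$, because $\sum_jz_j^2\le\Gamma$ on $\mathcal U$. So (SDP) improves on the best affine rule by a factor of at least $\sqrt{q/\Gamma}$.

## 4 Limits of exact reformulations

Let $(\mathrm P_0)$ be the instance of (P) with zero objective and the single constraint $y(z)\ge0$. Its set of optimal rules is $C(\mathcal U)$. Hence any SDP whose optimal solutions project onto those of $(\mathrm P_0)$ gives a semi-definite representation of $C(\mathcal U)$ of the same size.

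We use a standard consequence of conic duality; see, for example, [12]. If a non-empty set has a semi-definite representation of size $r$, then the cone of affine functions non-negative on it has one of size at most $r+1$. To see this, pass to a strictly feasible representation and dualize. For a polytope $\mathcal U$, put

$$K(\mathcal U):=\operatorname{conv}\{(z,\zeta)\mid z\in\mathcal U,\ \zeta_j=z_j^2\text{ for all }j\}.$$

By separation, $(z,\zeta)\in K(\mathcal U)$ exactly when $\alpha+u^Tz+w^T\zeta\ge0$ for all $(\alpha,u,w)\in C(\mathcal U)$. Thus a representation of $C(\mathcal U)$ of size $r$ yields one of $K(\mathcal U)$ of size at most $r+1$. In particular, Theorem 2.1 gives an exact description of this hull, studied in [9], for every polybasic ground set.

**Theorem 4.1 (Every longer edge pattern fails).** *Let $k\ge3$ and let $\delta_1,\dots,\delta_k$ be non-zero real numbers. There is a polytope $\mathcal U\subset\mathbb R^{25k-30}$ such that:*

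(i) *every edge has a direction vector whose non-zero entries are $\delta_1,\dots,\delta_k$ in some order;*

(ii) *$C(\mathcal U)$ has no semi-definite representation, so $(\mathrm P_0)$ has no exact SDP reformulation in the sense of Theorem 3.1.*

*Proof.* Introduce 30 coordinates $[i,j]$ with $1\le i\le5$ and $0\le j\le5$. Add 15 coordinates $\{i,j\}$, one for each unordered pair from $\{1,\dots,5\}$, with $i=j$ allowed. Finally, add $k-3$ private coordinates for each of the 25 ordered pairs.

For $1\le i,j\le5$, let $g^{ij}$ have entry $\delta_1$ at $[i,j]$, entry $\delta_2$ at $[i,j-1]$, entry $\delta_3$ at $\{i,j\}$, and entries $\delta_4,\dots,\delta_k$ at its private coordinates. Its other entries are zero. With $\theta:=-\delta_1/\delta_2$, let

$$\mathcal U:=\Big\{\sum_{i,j=1}^5\theta^jt_{ij}\,g^{ij}\ \Big|\ 0\le t_{ij}\le1\Big\}.$$

Each edge of this zonotope is parallel to some $g^{ij}$, which proves (i).

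For $1\le j\le4$ we have $z_{[i,j]}=\theta^j\delta_1(t_{ij}-t_{i,j+1})$. Consider the section of $K(\mathcal U)$ on which $\zeta_{[i,j]}=0$ for all $i$ and $1\le j\le4$. Since squares are non-negative, it is the convex hull of the points generated by $t_{ij}=t_i$ with $t\in[0,1]^5$. At these points,

$$z_{\{i,i\}}=\delta_3\theta^it_i,\qquad z_{\{i,j\}}=\delta_3(\theta^jt_i+\theta^it_j)\quad(i\ne j).$$

The squares of these linear forms span all quadratic forms in $t$. Hence $\operatorname{conv}\{tt^T\mid t\in[0,1]^5\}$ is a linear image of the section.

The linear functions that are non-negative on this image form the cone of $5\times5$ copositive matrices. A representation of $C(\mathcal U)$ would therefore give one of that cone. Bodirsky, Kummer and Thom [6] proved that none exists. □

Theorems 2.1 and 4.1 give a dichotomy. Fix any collection of patterns of non-zero entries, to be placed on arbitrary coordinates in any dimension. Exact SDP reformulations of (P) exist for all polytopes with these edge patterns if and only if every pattern has at most two entries.

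The next result uses a subset-sum face, as does the NP-hardness proof in [9, Proposition 1].

**Proposition 4.2 (Polynomial size is impossible in general).** *For each $r\ge2$ and $q=r^2$, there is a polybasic polytope $\mathcal U\subset\mathbb R^q$ with at most $2q+1$ facets such that every semi-definite representation of $C(\mathcal U)$ has size $2^{\Omega(q^{1/13})}$.*

*Proof.* Take variables $t_i$ for $1\le i\le r$, and $\xi_{ik},\eta_{ik}$ for $i<k$. In binary variables, the equation

$$t_i+t_k+2\xi_{ik}+\eta_{ik}=3$$

has exactly one solution for each $(t_i,t_k)$, and that solution has $\xi_{ik}=1-t_it_k$.

Multiply these equations by distinct powers of 6 and add them, obtaining $\omega^Tz=\Gamma$. Each left side is an integer between 0 and 5 at binary points, so the sum has the same binary solutions as the system. Let $\mathcal U:=\{z\in[0,1]^q\mid\omega^Tz\le\Gamma\}$. It is polybasic by the proof of Corollary 3.3(a).

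The functions $z_j-z_j^2$ and $\Gamma-\omega^Tz$ are non-negative on $\mathcal U$. So the section of $K(\mathcal U)$ given by $\zeta=z$ and $\omega^Tz=\Gamma$ is the convex hull of the lifted binary solutions. It maps affinely onto the correlation polytope $\operatorname{conv}\{tt^T\mid t\in\{0,1\}^r\}$. Lee, Raghavendra and Steurer [14] proved that every semi-definite representation of that polytope has size $2^{\Omega(r^{2/13})}$. □

## 5 Applications: inventory-production management

Consider the inventory model of [3], as used in [7, Sect. 4], with $I$ factories and $T$ periods. Production in period $t$ is a separable quadratic function of the earlier demands $d_1,\dots,d_{t-1}$. The capacity and stock limits form $2IT+2T+I$ linear constraints with fixed recourse. The restriction to earlier demands sets some rule coefficients to zero, and these linear equations can be added to both (P) and (SDP).

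A box allows the demand to be extreme in every period. To exclude long runs of this kind, one may also bound the cumulative error of the forecast $d^*$:

$$\mathcal D=\Big\{d\ \Big|\ |d_t-d_t^*|\le\delta d_t^*,\quad\Big|\sum_{r=1}^t(d_r-d_r^*)\Big|\le\Gamma_t,\quad t=1,\dots,T\Big\},$$

where $\delta,d_t^*,\Gamma_t\ge0$. The sets $\{1,\dots,t\}$ form a chain, so Corollary 3.3(a) gives an exact SDP for this model with its $T$ two-sided coupling constraints.

If the cumulative budgets restart every $\kappa$ periods, the demand set is a product. Remark 3.2 then gives size $IT^2(\kappa+1)^{O(\kappa)}$, which is polynomial in $I$ and $T$ for fixed $\kappa$. We have not tested these formulations numerically.

## 6 Conclusion and further work

For fixed recourse and separable QDRs, exact SDP reformulations exist over every polytope whose edges change at most two coordinates. No longer edge pattern can be allowed in general, and the size cannot be polynomial on the whole class.

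The lower bound in Proposition 4.2 uses exponentially large weights. We do not know whether the unweighted budget set $\{z\mid\|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}$ admits an exact reformulation of polynomial size for every $\Gamma$.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. **99**, 351–376 (2004)
4. Bertsimas, D., Sim, M.: The price of robustness. Oper. Res. **52**, 35–53 (2004)
5. Blekherman, G., Dey, S.S., Dunbar, A., Kocuk, B.: Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970 (2026)
6. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
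7. Chuong, T.D., Jeyakumar, V., Li, G., Woolnough, D.: Exact SDP reformulations of adjustable robust linear programs with box uncertainties under separable quadratic decision rules via SOS representations of non-negativity. J. Glob. Optim. **81**, 1095–1117 (2021)
8. Dey, S.S., Khajavirad, A.: A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435 (2025)
9. Dey, S.S., Kocuk, B.: Convexification of a separable function over a polyhedral ground set. arXiv:2510.16595 (2025)
10. Fujishige, S.: Submodular Functions and Optimization, 2nd edn. Elsevier, Amsterdam (2005)
11. Fujishige, S., Makino, K., Takabatake, T., Kashiwabara, K.: Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. Discrete Math. **280**, 13–27 (2004)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
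13. Khajavirad, A.: Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545 (2026)
14. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp. 567–576 (2015)
15. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
16. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
17. Shaked-Monderer, N.: SPN graphs: when copositive = SPN. arXiv:1604.02172 (2016)
18. Thomä, S., Schiffer, M., Wiesemann, W.: A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295 (2024)
19. Vidal, T., Gribel, D., Jaillet, P.: Separable convex optimization with nested lower and upper constraints. INFORMS J. Optim. **1**, 71–90 (2019)
20. Woolnough, D., Jeyakumar, V., Li, G.: Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules. Optim. Lett. **15**, 25–44 (2021)
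21. Xu, G., Hanasusanto, G.A.: Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231 (2018)
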